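\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IG}{\mathcal{I}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{How Simple Can the Regret Analysis of Random Decompositions Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drawing a new additive decomposition in every round is an effective way to run Bayesian optimisation in high dimensions. Its main guarantee, due to \citet{ziomek2023}, bounds regret by the information gain of the changing kernel and the accumulated mismatch. We give a short proof of this guarantee that imports no result from the bandit literature. One orthogonal projection and Markov's inequality give the confidence intervals. One inequality about subsets of rounds then controls both the posterior variances and the confidence radii. The mismatch term improves, and the algorithm no longer needs to know the mismatches. The implied constant depends on the class of decompositions. The original argument suggests otherwise, but we show by a counterexample that this dependence is necessary. It is at most polynomial in the number of components, and it disappears if information gain is measured with the sum of all component kernels.
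\end{abstract}

\section{Introduction}
Additive surrogates let Bayesian optimisation (BO) treat a high-dimensional function as a sum of low-dimensional ones \citep{kandasamy2015,rolland2018}. The decomposition is usually learnt from data. \citet{ziomek2023} proposed to draw it from a data-independent scheme instead. Their main theorem (Theorem 4.1 there) states that an upper-confidence bound (UCB) algorithm following any such scheme has, with probability at least $1-\delta$, cumulative regret
\begin{equation}\label{eq:target}
R_T=\mathcal{O}\left(\sqrt{T\gamma_T}\left(B+\sqrt{\ln\frac1\delta+\gamma_T}+\sum_{t=1}^T\epsilon_t\right)\right).
\end{equation}
Here $\gamma_T$ is the maximum information gain of the changing kernel, $B$ is a norm bound, and $\epsilon_t$ is the mismatch in round $t$.

Their proof imports three results: the confidence bound of \citet{chowdhury2017}, which rests on a self-normalised martingale inequality, a perturbation lemma of \citet{bogunovic2021}, and the information gain identity of \citet{srinivas2010}. All three concern a fixed kernel, and the passage to a changing kernel has a gap (Section~\ref{sec:gap}).

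\textbf{Contributions:} We prove \eqref{eq:target} from two elementary lemmas. The whole argument is Appendix~\ref{ap:main}. It needs no self-normalised or maximal inequality, no stopping time and no matrix inversion lemma. As in the original, the exploration bonus is chosen within the proof. Ours does not involve $\epsilon_t$, and it reduces the mismatch term from $\sqrt{T\gamma_T}\sum_t\epsilon_t$ to $\sqrt T\sum_t\epsilon_t$. Section~\ref{sec:related} identifies the ideas we take from earlier work.

The remaining results are not needed for this proof. Two propositions examine the implied constant in \eqref{eq:target}. We also give a short proof of the companion theorem that uniformly random trees minimise the worst-case mismatch.

\section{Background}
\subsection{Bayesian Optimisation (BO)}
We maximise a function $f$ on a compact set $\X\subset\mathbb{R}^d$. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\eta_t$. The noise is sub-Gaussian with variance proxy $\lambda=\sigma_{\mathrm n}^2>0$: given the past and $x_t$, the mean of $e^{u\eta_t}$ is at most $e^{\lambda u^2/2}$ for all real $u$. The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

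\textbf{Gaussian Process (GP) Surrogates:} For a kernel $k$ and points $z_1,\dots,z_n$ with observations $y$, let $K$ be the kernel matrix, $C=K+\lambda I$ and $\mathbf{k}(x)=(k(z_s,x))_{s\le n}$. The posterior mean and variance are
\[
\mu(x)=w(x)\tr y,\qquad \sigma^2(x)=k(x,x)-w(x)\tr\mathbf{k}(x),\qquad\text{where } w(x)=C^{-1}\mathbf{k}(x).
\]
The information gain is $\IG(K)=\frac12\ln\det(I+K/\lambda)$. We write $\gamma_n(k)$ for its maximum over all sequences of $n$ points.

\subsection{BO with Changing Decompositions}
A \emph{component} $c$ is a non-empty set of coordinates, and a \emph{decomposition} $g$ is a non-empty set of components. Fix a class $\G$ of decompositions. Each component carries a squared exponential kernel $k_c$ on its coordinates, and $k^g=\sum_{c\in g}k_c$. We normalise by giving every $k_c$ the amplitude $1/\max_{g\in\G}|g|$. Thus $\kappa\le k^g(x,x)\le1$ for $g\in\G$, where $\kappa=\min|g|/\max|g|>0$.

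\textbf{Schemes and Acquisitions:} A scheme $S$ selects $g_1,\dots,g_T\in\G$ in advance, independently of the noise. In the regret analysis we condition on this sequence. Let $k_t=k^{g_t}$, with reproducing kernel Hilbert space (RKHS) $\Hs_t$ and norm $\|\cdot\|_t$. Let $\mu_{t-1}$, $\sigma_{t-1}^2$ and $\IG_t$ be the posterior mean, variance and information gain obtained by fitting $k_t$ to \emph{all} $t-1$ earlier observations. The algorithm queries
\begin{equation}\label{eq:ucb}
x_t\in\operatorname*{arg\,max}_{x\in\X}\ \mu_{t-1}(x)+\beta_t\sigma_{t-1}(x).
\end{equation}

\textbf{Mismatch:} Choose functions $\hat f_t\in\Hs_t$ depending only on $f$ and $g_t$, and set $\epsilon_t=|f-\hat f_t|_\infty$ and $B=\max_{t\le T}\|\hat f_t\|_t$. \citet{ziomek2023} take best uniform approximations. We allow any choice, which also covers the case where no best approximation exists.

\textbf{Information Gain of a Scheme:} Their $\gamma_T$ is the largest mutual information between the values $\sum_{c\in g_t}F_c(z_t)$, $t\le T$, and noisy observations of them, for independent $F_c\sim\mathcal{GP}(0,k_c)$. In matrix form, as in their Appendix A.4,
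\begin{equation}\label{eq:gamma}
\gamma_T=\max_{z_1,\dots,z_T\in\X}\IG(K^S),\qquad K^S_{st}=\sum_{c\in g_s\cap g_t}k_c(z_s,z_t).
\end{equation}

\section{Misleading Fixed-Kernel Arguments}\label{sec:gap}
The matrix $K^S$ describes a model in which observation $s$ involves the components of $g_s$. In round $t$, however, the algorithm explains that observation with the components of $g_t$. Its variances are therefore not the conditional variances of $K^S$. The original proof identifies the two when it asserts $\sum_t\ln(1+\sigma_{t-1}^2(x_t)/\lambda)\le2\gamma_T$, and so arrives at a constant that does not depend on $\G$. The next result, proven in Appendix~\ref{ap:counter}, shows that both this step and this stronger conclusion fail.

\begin{proposition}\label{prop:counter}
Let the noise be standard Gaussian and $\lambda=1$. For every $C_0>0$ there are a finite domain, a class $\G$ with $\kappa=1$, a horizon $T$, a deterministic scheme, a level $\delta<1/2$ and a function $f=\hat f_1=\dots=\hat f_T$ with the following property. Whenever $\beta_t\ge\sqrt{\ln(1/\delta)}$ for all $t$, rule \eqref{eq:ucb} satisfies, with probability at least $1/2$,
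\[
\sum_{t=1}^T\sigma_{t-1}^2(x_t)>C_0\gamma_T
\qquad\text{and}\qquad
R_T>C_0\sqrt{T\gamma_T}\left(B+\sqrt{\ln(1/\delta)+\gamma_T}\right).
\]
\end{proposition}

The condition on $\beta_t$ holds for the original bonus and for ours. With $\gamma_T$ as in \eqref{eq:gamma}, the $\mathcal O$ in \eqref{eq:target} must therefore be read with the class $\G$ held fixed.

\section{Regret Without Self-Normalised Bounds}
We now state the main theorem with explicit constants. Define
\begin{equation}\label{eq:beta}
\beta_t=\sqrt{B^2+2\IG_t+2\ln(2t^2/\delta)},\qquad
\Phi(\gamma)=\sqrt{8(1+\lambda)\,T\gamma\left(B^2+2\gamma+2\ln(2T^2/\delta)\right)}.
\end{equation}

\begin{theorem}\label{th:main}
Let $f$ be any continuous function on $\X$, for instance any member of the RKHS of an adversarially chosen decomposition. Let $\delta\in(0,1)$, and let $N\le|\G|$ be the number of distinct decompositions among $g_1,\dots,g_T$. With probability at least $1-\delta$, rule \eqref{eq:ucb} with bonus \eqref{eq:beta} satisfies
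\begin{equation}\label{eq:main}
R_T\le N\,\Phi(\gamma_T)+2\left(1+\sqrt{T/\lambda}\right)\sum_{t=1}^T\epsilon_t .
\end{equation}
In particular, \eqref{eq:target} holds with a constant that depends only on $\lambda$ and $\G$.
\end{theorem}
\begin{proof}[Proof (Sketch)]
The complete proof is in Appendix~\ref{ap:main}. A projection bounds the prediction error at all points at once by a ratio of two Gaussian densities. This ratio has mean at most one, so Markov's inequality gives the confidence intervals. Next, suppose that $g$ is used $n$ times. Any $n$ queries could be placed at those rounds in \eqref{eq:gamma}, so any $n$ queries carry at most $\gamma_T$ information under $k^g$. Taking the queries actually made with $g$ bounds their variances. Averaging over all choices bounds their bonuses.
\end{proof}

As in the original paper, Markov's inequality over the draw of the scheme lets us replace $\sum_t\epsilon_t$ by $\E_S[\sum_t\epsilon_t]/\delta'$, at the cost of a further failure probability $\delta'$.

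\subsection{Analysing the Constant}
The number $N$ can be large. Grouping the rounds differently in the same proof removes it, as we show in Appendix~\ref{ap:constants}.

\begin{proposition}\label{prop:constants}
Let $m$ be the number of components occurring in $\G$, let $\bar k$ be the sum of their kernels, and put $\bar\gamma_T=\gamma_T(\bar k)$. The term $N\Phi(\gamma_T)$ in \eqref{eq:main} may be replaced by either $\Phi(\bar\gamma_T)$ or $m^2\Phi(\gamma_T)$. With $\bar\gamma_T$ in place of $\gamma_T$, the constant in \eqref{eq:target} depends only on $\lambda$.
\end{proposition}

For trees, $m\le d(d+1)/2$, and $\bar k$ is the kernel with all pair-wise interactions to which \citet{ziomek2023} compare their scheme.

\subsection{Analysing Random Trees}
A decomposition is \emph{tree-based with $E$ edges} if it consists of singletons and of $E$ pairs that form no cycle. We state the optimality theorem of \citet{ziomek2023} in the form that its proof addresses, with a worst case over the adversary on both sides. Here $\epsilon_t=\inf_{h\in\Hs_t}|f-h|_\infty$.

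\begin{theorem}\label{th:trees}
Let $\X$ be a box with non-empty interior, and let $\G$ consist of all tree-based decompositions with $E$ edges, $1\le E<d$. Let $f$ range over the sums $\sum_{c\in g}f_c$ with $g\in\G$, $f_c$ in the RKHS of $k_c$, and $\sum_c|f_c|_\infty\le M$. Put $\rho=E/\binom d2$. For every scheme $S$, and for the scheme $S_{\mathrm r}$ that samples uniformly from $\G$,
\[
\sup_f\E_S\left[\sum_{t=1}^T\epsilon_t\right]\ \ge\ MT(1-\rho)\ =\ \sup_f\E_{S_{\mathrm r}}\left[\sum_{t=1}^T\epsilon_t\right].
\]
\end{theorem}
\begin{proof}[Proof (Sketch)]
As in the original argument, the adversary attacks the least used edge. That argument assumes that a missing edge can cost the full amount $M$. A function that is odd in both coordinates of the edge shows that it can. Appendix~\ref{ap:trees} gives the complete proof.
\end{proof}

\section{Related Work}\label{sec:related}
\textbf{Self-normalised bounds} are the usual source of confidence intervals under adaptive sampling \citep{abbasi2011,chowdhury2017,whitehouse2023}. \citet{maran2026} verify the underlying supermartingale directly by rank-one updates. These results hold uniformly in time. We can do without that, because a union bound over rounds costs only $\ln T=\mathcal O(\gamma_T)$.

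\textbf{Likelihood mixing} goes back at least to \citet{robbins1970}, and has been developed for GP and sequential models by \citet{neiswanger2021}, \citet{flynn2025} and \citet{kirschner2025}. The closest result to our Lemma~\ref{lem:conf} is that of \citet{flynn2025}. The mixture and the radius are theirs, with $\delta/(2t^2)$ in place of $\delta$. They use Ville's inequality and then complete a square to obtain an ellipsoid in the RKHS. We use Markov's inequality and Pythagoras' theorem.

\textbf{Misspecified BO} was analysed by \citet{bogunovic2021}, and our treatment of the mismatch is a crude form of their Lemma~2. For a fixed kernel and a constant mismatch $\epsilon$, their term $\epsilon T\sqrt{\gamma_T}$ is sharper than the mismatch terms in \eqref{eq:target} and \eqref{eq:main}.

\textbf{Kernel switching methods} have been analysed by grouping rounds according to the model used \citep{ziomek2025,ketabati2026}. The latter paper notes the variance bound of our Lemma~\ref{lem:rounds} for rounds that share a kernel. Both papers pay the square root of the number of models. Their regret bounds contain the information gain of a single kernel over all $T$ rounds, which \eqref{eq:gamma} need not dominate when that kernel is rarely used. The averaging step in Lemma~\ref{lem:rounds} closes this gap. It is the argument behind the subset entropy inequalities of \citet{han1978}. We know of no earlier proof of \eqref{eq:target} other than the original one.

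\section{Discussion \& Future Work}
The proof of Theorem~\ref{th:main} makes no use of the squared exponential form. It applies equally to continuous component kernels with $\kappa\le k^g(x,x)\le1$. Like the original theorem, it concerns rule \eqref{eq:ucb} with fixed length scales, and not the component-wise acquisition that is used in practice.

We have not determined the best dependence on $\G$. Proposition~\ref{prop:counter} uses a deterministic scheme on a specially built domain, so it leaves open whether uniformly random trees on a box admit a dimension-free constant in \eqref{eq:target}.

\appendix
\section{Proofs of Theoretical Results}
\subsection{Proof of Theorem \ref{th:main}}\label{ap:main}
Take a kernel $k$ with RKHS $\Hs$ and points $z_1,\dots,z_n$. In $\Hs\oplus\mathbb{R}^n$, the vectors $a_s=(k(z_s,\cdot),\sqrt\lambda\,e_s)$ have Gram matrix $C$. The projection of $a=(k(x,\cdot),0)$ onto their span is $\sum_sw_s(x)a_s$, and the distance from $a$ to that span is $\sigma(x)$. That is,
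\begin{equation}\label{eq:dist}
\sigma^2(x)=\min_{u\in\mathbb{R}^n}\left\{\Big\|k(x,\cdot)-\sum_su_sk(z_s,\cdot)\Big\|_{\Hs}^2+\lambda|u|^2\right\},\quad\text{attained at }u=w(x).
\end{equation}
The first term is non-negative and linear in $k$. Hence \emph{the variance cannot decrease when we delete observations or add components to the kernel}. Since a Gram determinant is the product of the successive squared heights, we also have
\begin{equation}\label{eq:chain}
\IG(K)=\frac12\sum_{s=1}^n\ln\left(1+\sigma^2(z_s\mid z_1,\dots,z_{s-1})/\lambda\right).
\end{equation}
The terms are non-negative and the order of the points is arbitrary, so passing to a principal submatrix cannot increase $\IG$.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $t\le T$ and $x\in\X$,
\[
|f(x)-\mu_{t-1}(x)|\le\beta_t\sigma_{t-1}(x)+\Delta_t,\qquad\text{where }\Delta_t=\left(1+\sqrt{T/\lambda}\right)\epsilon_t.
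\]
\end{lemma}
\begin{proof}
Fix $t$, and use the vectors above for $k_t$ and $x_1,\dots,x_{t-1}$. Put $\eta=(\eta_s)_{s<t}$ and $v=(\hat f_t,\eta/\sqrt\lambda)$, and let $\tilde y_s=\langle v,a_s\rangle=\hat f_t(x_s)+\eta_s$. The projection of $v$ onto the span of the $a_s$ has squared length $\tilde y\tr C^{-1}\tilde y$. The residual $a-\sum_sw_s(x)a_s$ is orthogonal to this span, has length $\sigma_{t-1}(x)$, and has inner product $\hat f_t(x)-w(x)\tr\tilde y$ with $v$. By Cauchy--Schwarz and Pythagoras,
\begin{equation}\label{eq:bessel}
\left(\hat f_t(x)-w(x)\tr\tilde y\right)^2\le\sigma_{t-1}^2(x)\left[B^2+|\eta|^2/\lambda-\tilde y\tr C^{-1}\tilde y\right].
\end{equation}
Write $p_\Sigma$ for the density of $\mathcal N(0,\Sigma)$. The square bracket does not depend on $x$, and equals $B^2+2\IG_t+2\ln L$ with $L=p_C(\tilde y)/p_{\lambda I}(\eta)$.

Draw $F\sim\mathcal{GP}(0,k_t)$ independently of the run, and put $h=F-\hat f_t$. Since $\mathcal N(0,C)$ is the convolution of $\mathcal N(0,K)$ and $\mathcal N(0,\lambda I)$, for every realisation of the run we have
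\[
L=\E_F\frac{p_{\lambda I}\big(\tilde y-(F(x_s))_{s<t}\big)}{p_{\lambda I}(\eta)}
=\E_F\prod_{s<t}\exp\left(\frac{h(x_s)\eta_s}{\lambda}-\frac{h(x_s)^2}{2\lambda}\right).
\]
For fixed $F$, factor $s$ has mean at most one given the past and $x_s$, by sub-Gaussianity. Hence $\E L\le1$. By Markov's inequality, the square bracket is at most $\beta_t^2$ except with probability $\delta/(2t^2)$. These probabilities sum to less than $\delta$.

It remains to replace $\hat f_t$ by $f$ and $\tilde y$ by $y$ on the left of \eqref{eq:bessel}. The first replacement changes the difference by at most $\epsilon_t$. The second changes it by at most $|w(x)|\,|y-\tilde y|\le\epsilon_t\sqrt{T/\lambda}$, because $\lambda|w(x)|^2\le\sigma_{t-1}^2(x)\le1$ by \eqref{eq:dist}.
\end{proof}

\begin{lemma}\label{lem:rounds}
Let $A\subseteq\{1,\dots,T\}$ be non-empty, let $G$ be a set of components with $g_t\subseteq G$ for all $t\in A$, and put $\Gamma=\gamma_{|A|}(k^G)$. For every sequence of queries,
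\[
\sum_{t\in A}\sigma_{t-1}^2(x_t)\le2(1+\lambda)\Gamma,\qquad
\sum_{t\in A}\IG_t\le T\,\Gamma,\qquad
2\sum_{t\in A}\beta_t\sigma_{t-1}(x_t)\le\Phi(\Gamma).
\]
\end{lemma}
\begin{proof}
For every $s\le T$, let $V_s$ be the posterior variance at $x_s$ given $x_1,\dots,x_{s-1}$ under $k^G$, and let $\ell_s=\frac12\ln(1+V_s/\lambda)$. Take \emph{any} set $D$ of $|A|$ rounds. Deleting the observations outside $D$ cannot decrease the variances, so \eqref{eq:chain} gives
\begin{equation}\label{eq:subsets}
\sum_{s\in D}\ell_s\le\Gamma.
\end{equation}
For $t\in A$, the number $u=\sigma_{t-1}^2(x_t)$ is at most $\min(1,V_t)$, so $u/(1+\lambda)\le u/(u+\lambda)\le\ln(1+u/\lambda)\le2\ell_t$. Taking $D=A$ proves the first claim.

Averaging \eqref{eq:subsets} over all $D$ gives $|A|\sum_{s\le T}\ell_s\le T\,\Gamma$. For $t\in A$ we have $\IG_t\le\sum_{s\le T}\ell_s$, by \eqref{eq:chain} and $g_t\subseteq G$. This proves the second claim.

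Consequently $\sum_{t\in A}\beta_t^2\le T(B^2+2\Gamma+2\ln(2T^2/\delta))$, and Cauchy--Schwarz proves the third.
\end{proof}

\begin{proof}[Proof of the theorem]
Let $x^\star$ maximise $f$. On the event of Lemma~\ref{lem:conf}, rule \eqref{eq:ucb} gives
\begin{equation}\label{eq:instant}
f(x^\star)\le\mu_{t-1}(x_t)+\beta_t\sigma_{t-1}(x_t)+\Delta_t\le f(x_t)+2\beta_t\sigma_{t-1}(x_t)+2\Delta_t.
\end{equation}
Let $A$ be the set of rounds that use a given decomposition $g$. Placing any $|A|$ points at these rounds in \eqref{eq:gamma} makes their $k^g$-kernel matrix a principal submatrix of $K^S$. Thus $\gamma_{|A|}(k^g)\le\gamma_T$. Summing \eqref{eq:instant}, and applying Lemma~\ref{lem:rounds} with $G=g$ to each of the $N$ sets $A$, yields \eqref{eq:main}.

Finally, $e^{2\gamma_T}\ge1+\operatorname{tr}(K^S)/\lambda\ge1+\kappa T/\lambda$. Hence both $1$ and $\ln(2T^2)$ are $\mathcal O(\gamma_T)$, with constants depending only on $\kappa/\lambda$, and \eqref{eq:main} implies \eqref{eq:target}.
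\end{proof}

\subsection{Proof of Proposition \ref{prop:constants}}\label{ap:constants}
\begin{proof}
Applying Lemma~\ref{lem:rounds} once, to all rounds and all components, gives $\Phi(\bar\gamma_T)$. Since $\bar k(x,x)\ge1$, we have $e^{2\bar\gamma_T}\ge1+T/\lambda$, so the resulting constant depends only on $\lambda$.

For the other bound, let $n_c$ count the rounds with $c\in g_t$. On these rounds, $K^S$ is a kernel matrix of $k_c$ plus a positive semi-definite matrix, so $\gamma_{n_c}(k_c)\le\gamma_T$. Assign each round $t$ to a component $c\in g_t$ with the smallest $n_c$. A non-empty set $A$ of all rounds assigned to $c$ has $|A|\le n_c$, and uses only components in $G=\{c':n_{c'}\ge n_c\}$. For positive semi-definite $P$ and $Q$,
\[
\det(I+P+Q)=\det(I+P)\det\left(I+Q^{1/2}(I+P)^{-1}Q^{1/2}\right)\le\det(I+P)\det(I+Q).
\]
Therefore $\gamma_{|A|}(k^G)\le\sum_{c'\in G}\gamma_{n_{c'}}(k_{c'})\le m\gamma_T$. There are at most $m$ sets $A$, and by Lemma~\ref{lem:rounds} each contributes at most $\Phi(m\gamma_T)\le m\Phi(\gamma_T)$.
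\end{proof}

\subsection{Proof of Theorem \ref{th:trees}}\label{ap:trees}
\begin{proof}
Centre the box at the origin. Under $S$, some pair $e=\{i,j\}$ is used at most $\rho T$ times in expectation. Let $(u,v)$ be a corner of the box in these two coordinates. Take for $f$ the non-zero function $\sum_{a,b\in\{\pm1\}}ab\,k_e((au,bv),\cdot)$, scaled so that $|f|_\infty=M$. It is admissible, since some tree contains $e$, and it is odd in $x_i$ and in $x_j$. Choose a point where $f=M$, and form the alternating sum over the four sign changes of $(x_i,x_j)$. For $f$ this sum is $4M$. If $e\notin g_t$, it is zero for every $h\in\Hs_t$, because each summand of $h$ ignores $x_i$ or $x_j$. Thus $\epsilon_t\ge M$ in all such rounds, which proves the lower bound.

For the upper bound, take an admissible $f$ and choose a pair $e(c)\supseteq c$ for each of its components. On a compact set, the RKHS of a squared exponential kernel is uniformly dense in the continuous functions \citep{steinwart2001}. So if $e(c)\in g_t$, then $f_c$ is a uniform limit of members of $\Hs_t$. It follows that $\epsilon_t\le\sum_c|f_c|_\infty\mathbf 1\{e(c)\notin g_t\}$. Under $S_{\mathrm r}$, every pair lies in $g_t$ with probability $\rho$ by symmetry, so $\E\epsilon_t\le M(1-\rho)$.
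\end{proof}

\subsection{Proof of Proposition \ref{prop:counter}}\label{ap:counter}
\begin{proof}
We give each round a few coordinates of its own. They add little to $\gamma_T$, but keep one point uncertain in that round.

\textbf{Construction:} For a large integer $q$, put $p=q^2$, $n=q^3$, $T=q^4$ and $\delta=\exp(-64^2T)$. Split the coordinates into a block $J_0$ of size $n$ and blocks $J_1,\dots,J_T$ of size $p$. Let $g_t$ consist of the singletons in $J_0\cup J_t$, let $\G=\{g_1,\dots,g_T\}$, and let $k_{\{i\}}(x,x')=e^{-(x_i-x_i')^2/2}/(n+p)$. The function
\[
\psi(u)=\frac{e^{-(u-1)^2/2}-e^{-(u+1)^2/2}}{1-e^{-2}}
\]
has $\psi(0)=0$ and $\psi(\pm1)=\pm1$. Its squared norm for the kernel $e^{-(u-u')^2/2}$ is $2/(1-e^{-2})<3$. Hence
\begin{equation}\label{eq:norm}
\Big\|\sum_{i\in J_0\cup J_t}\alpha_i\psi(x_i)\Big\|_t^2\le3(n+p)|\alpha|^2\le6n|\alpha|^2.
\end{equation}
Choose $b_1,\dots,b_T\in\{\pm1\}^{J_0}$ with $|\langle b_s,b_t\rangle|\le p$ for $s\ne t$. By Hoeffding's inequality, random signs fail with probability at most $T^2e^{-p^2/(2n)}=q^8e^{-q/2}<1$. Define $\X=\{z_1,\dots,z_T\}$ as follows. The point $z_s$ equals $b_s$ on $J_0$ and $0$ on $J_s$. On every other block $J_t$, all its coordinates equal a solution $u\in[-1,1]$ of $\psi(u)=\langle b_s,b_t\rangle/p$. Set
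\[
h_t(x)=\frac1n\sum_{i\in J_0}b_{t,i}\psi(x_i),\qquad
\chi_t(x)=h_t(x)-\frac1n\sum_{i\in J_t}\psi(x_i),\qquad f=\sqrt T\,h_1.
\]
Then $h_t(z_s)=\langle b_s,b_t\rangle/n$, so $\chi_t$ is the indicator of $z_t$ on $\X$. Also $f(z_1)=\sqrt T$, while $|f(z_s)|\le\sqrt T/2$ for $s\ne1$. By \eqref{eq:norm}, $\|\chi_t\|_t^2\le12$, and $f$ lies in every $\Hs_t$ with $B^2\le6T$.

\textbf{The information gain is small:} Each coordinate in $J_0$ takes at most two values. For any choice of points, $K^S$ is therefore a matrix of rank at most $2n$ plus $\frac p{n+p}I$, and its trace is $T$. Thus $\gamma_T\le n\ln(1+T)+T/(2q)=o(T)$ as $q\to\infty$.

\textbf{The regret is large:} Call round $t$ \emph{open} if $z_t$ is queried at most once in the whole run. At least $T/2$ rounds are open. In an open round, use the vectors of Appendix~\ref{ap:main} for $k_t$ and the earlier queries. The vector $(\chi_t,-(\chi_t(x_s))_{s<t})$ is orthogonal to every $a_s$, has squared length at most $13$, and has inner product $1$ with $(k_t(z_t,\cdot),0)$. Hence $\sigma_{t-1}(z_t)\ge1/\sqrt{13}>1/4$.

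With probability at least $1/2$ we have $\sum_{s\le T}\eta_s^2\le2T$. On this event, \eqref{eq:bessel} gives $|\mu_{t-1}|\le|f|+\sqrt{8T}\le4\sqrt T$ everywhere. Since $\beta_t\ge64\sqrt T$, rule \eqref{eq:ucb} forces
\[
\sigma_{t-1}(x_t)\ge\sigma_{t-1}(z_t)-8\sqrt T/\beta_t>1/8
\]
in every open round. After $j\ge1$ queries at $z_1$, equal weights on those queries in \eqref{eq:dist} show that the variance at $z_1$ is at most $1/j$. So at most $64$ open rounds query $z_1$, and
\[
\sum_{t=1}^T\sigma_{t-1}^2(x_t)\ge\frac T{128},\qquad R_T\ge\left(\frac T2-64\right)\frac{\sqrt T}2.
\]
On the other hand, $\gamma_T=o(T)$ and $\sqrt{T\gamma_T}\big(B+\sqrt{\ln(1/\delta)+\gamma_T}\big)=o(T^{3/2})$. Both claims follow for large $q$.
\end{proof}

\end{document}
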